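# An Exchange Proof of the N-Best List Theorem for Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem behind the Nilsson–Goldberger algorithm for the N-best list in a finite-state hidden Markov model (HMM). The theorem expresses the best probability in each newly created subset of state sequences through a ratio of pairwise max-marginals. Our proof exchanges the tails of two sequences, once for each direction of an inequality. It needs no factorization into max-marginals, no forward or backward variables and no induction. We prove the identity in cross-multiplied form, allowing ties and zero probabilities, and the ratio form follows whenever its denominator is nonzero. We also correct a shifted index in the printed statement.

## 1 Introduction

A decoder for an HMM is often asked for a ranked list of state sequences, so that a more detailed model can choose among them later. A standard way to produce such a list is to keep the unreported sequences in disjoint subsets, report the best sequence of the best subset, and split what remains of that subset [Lawler 1972]. The work lies in evaluating the new subsets. For HMMs, Theorem 1 of [Nilsson and Goldberger 2001] does this with one ratio of precomputed max-marginals per subset, following the treatment of junction trees in [Nilsson 1998]. Its proof invokes the max-marginal factorization of [Dawid 1992], applies max-consistency, and passes through two lemmas.

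Dynamic programming offers a shorter route. The best sequence in a subset is a fixed prefix followed by an optimal continuation [Tziavelis *et al.* 2020, Section 4.1]. A max-marginal splits into forward and backward scores, as used recently in [Nicosia 2026]. Comparing the two expressions yields the theorem. The sidetrack costs of [Eppstein 1998] are a closely related way to price a deviation from a path. This route is the simplest earlier one we know, and we compare against it in Section 5.

We present a proof that evaluates none of the maxima involved. After clearing the denominator, each side of the theorem is a maximum over *pairs* of sequences, and exchanging tails converts a pair for one side into a pair for the other. Tail exchange itself is an old device. It is familiar from the determinant formulas for non-intersecting paths [Karlin and McGregor 1959] [Gessel and Viennot 1985], and the identity it rests on is the cross-product form of conditional independence. Our contribution is its use to prove this theorem, which we have not found in the literature.

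## 2 Basic Structure

Let the hidden variables $X_1,\ldots,X_m$ take values in finite nonempty sets $\mathcal X_1,\ldots,\mathcal X_m$, and put $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_m$. Fix the observations $y$. So that time 1 needs no separate treatment, give every sequence the same dummy initial state $x_0$, with $P(x_1\mid x_0)=P(x_1)$. Then

$$
p(x):=P(x,y)=\prod_{t=1}^m w_t(x_{t-1},x_t),\qquad w_t(r,s)=P(X_t=s\mid X_{t-1}=r)\,P(y_t\mid X_t=s). \tag{1}
$$

We use only that the factors $w_t$ are nonnegative.

For $E\subseteq\mathcal X$ write $\hat P(E)=\max_{x\in E}p(x)$. A maximum over the empty set is 0. The pairwise max-marginals are

$$
f_{t-1,t}(r,s)=\hat P(\{x\mid x_{t-1}=r,\ x_t=s\}),\qquad t=1,\ldots,m. \tag{2}
$$

The table for $t=1$ carries no extra information when $m\ge2$, since $f_{0,1}(x_0,s)=\max_{s'}f_{1,2}(s,s')$.

## 3 Introducing the proof

Let $x$ and $z$ be sequences with $x_{k-1}=z_{k-1}$. The *exchange at time $k$* replaces $(x,z)$ by the pair

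$$
\tilde x=(x_1,\ldots,x_{k-1},z_k,\ldots,z_m),\qquad \tilde z=(z_1,\ldots,z_{k-1},x_k,\ldots,x_m). \tag{3}
$$

**Example** Take $m=3$, states 0 and 1, and observations that have probability 1 in every state. Let $P(X_1=0)=4/5$. Let the chain stay in state 0 with probability $4/5$, and in state 1 with probability $3/5$. Table 1 lists the resulting probabilities, in the units used throughout the example.

| $x$ | 000 | 001 | 010 | 011 | 100 | 101 | 110 | 111 |
|---|---|---|---|---|---|---|---|---|
| $125\,p(x)$ | 64 | 16 | 8 | 12 | 8 | 2 | 6 | 9 |

Table 1: The sequence probabilities

The best sequence in $D=\{x\mid x_1\ne0\}$ is 111. Removing it leaves the subsets $D_2=\{100,101\}$ and $D_3=\{110\}$. The max-marginals $f_{2,3}(1,1)=12$ and $f_{2,3}(1,0)=8$ are attained by 011 and 010, both outside $D$. They nevertheless determine $\hat P(D_3)$ from $\hat P(D)$, because the exchange at time 3 turns $(110,011)$ into $(111,010)$:

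$$
\hat P(D_3)\,f_{2,3}(1,1)=6\cdot12=9\cdot8=\hat P(D)\,f_{2,3}(1,0).
$$

## 4 The general proof

The subsets handled by the algorithm have the form

$$
D=\{x\mid x_1=a_1,\ldots,x_{i-1}=a_{i-1},\ x_i\notin\mathcal X_i'\}, \tag{4}
$$

where $1\le i\le m$, the $a_t$ are fixed states, and $\mathcal X_i'\subseteq\mathcal X_i$. Let $D$ be nonempty, and let $x^L$ be any sequence in $D$ with $p(x^L)=\hat P(D)$.

### 4.1 Partition phase

For $i\le k\le m$ and a set $\bar{\mathcal X}_k\subseteq\mathcal X_k$, put

$$
D_k=\{x\mid x_1=x_1^L,\ldots,x_{k-1}=x_{k-1}^L,\ x_k\notin\bar{\mathcal X}_k\}. \tag{5}
$$

The algorithm takes $\bar{\mathcal X}_i=\mathcal X_i'\cup\{x_i^L\}$, and $\bar{\mathcal X}_k=\{x_k^L\}$ for $k>i$. With this choice, $D_k$ consists of the members of $D$ that first differ from $x^L$ at time $k$. Hence $D_i,\ldots,D_m$ partition $D\setminus\{x^L\}$, and each again has the form (4). The theorem below holds for every choice of $\bar{\mathcal X}_k$.

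### 4.2 Candidate phase

**Lemma 1** *If $x_{k-1}=z_{k-1}$, the exchange (3) satisfies $p(x)\,p(z)=p(\tilde x)\,p(\tilde z)$.*

**Proof:** By (1), both sides are products of the same $2m$ factors. •

**Theorem 1** *Let $D$ be as in (4), and let $x^L$ maximize $p$ over $D$. For every $k=i,\ldots,m$ and every $D_k$ as in (5),*

$$
\hat P(D_k)\;f_{k-1,k}(x_{k-1}^L,x_k^L)=\hat P(D)\,\max_{s\notin\bar{\mathcal X}_k}f_{k-1,k}(x_{k-1}^L,s). \tag{6}
$$

**Proof:** Put

$$
F=\{z\mid z_{k-1}=x_{k-1}^L,\ z_k=x_k^L\},\qquad G=\{z\mid z_{k-1}=x_{k-1}^L,\ z_k\notin\bar{\mathcal X}_k\}.
$$

By (2), the claim is $\hat P(D_k)\hat P(F)=\hat P(D)\hat P(G)$. We apply Lemma 1 twice at time $k$.

If $x\in D_k$ and $z\in F$, then $\tilde z\in G$. Also $\tilde x\in D$, since $\tilde x$ agrees with $x^L$ through time $k\ge i$. So $p(x)p(z)\le\hat P(D)\hat P(G)$, and maximizing over $x$ and $z$ gives "$\le$".

If $x=x^L$ and $z\in G$, then $\tilde x\in D_k$ and $\tilde z\in F$. So $\hat P(D)p(z)\le\hat P(D_k)\hat P(F)$, and maximizing over $z$ gives "$\ge$". •

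Dividing (6) gives the formula of Nilsson and Goldberger,

$$
\hat P(D_k)=\hat P(D)\,\frac{\max_{s\notin\bar{\mathcal X}_k}f_{k-1,k}(x_{k-1}^L,s)}{f_{k-1,k}(x_{k-1}^L,x_k^L)}, \tag{7}
$$

whenever the denominator is nonzero. The denominator is at least $p(x^L)=\hat P(D)$, so it can vanish only when every sequence in $D$ has probability 0.

**Remark** The statement printed in [Nilsson and Goldberger 2001] has $f_{k,k+1}(x_k^L,s)$ and $f_{k,k+1}(x_k^L,x_{k+1}^L)$ in the ratio. This is a misprint. That expression is undefined for $k=m$, and in our example with $k=2$ it gives $9\cdot 8/12=6$, whereas $\hat P(D_2)=8$. The indices in (7) are the ones that their equations (7), (13) and (14) and their worked example call for.

### 4.3 Identification phase

The proof of the theorem is now complete. The theorem also justifies the rule by which the algorithm recovers a best sequence from the max-marginals.

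**Corollary 1** *Let $D$ be as in (4), with $\hat P(D)>0$. Set $x_t^*=a_t$ for $t<i$. For $k=i,\ldots,m$ in turn, let $x_k^*$ be any maximizer of $f_{k-1,k}(x_{k-1}^*,s)$, taken over $s\notin\mathcal X_i'$ if $k=i$ and over all $s$ if $k>i$. Then $x^*$ maximizes $p$ over $D$.*

**Proof:** Every maximizer over $D$ agrees with $x^*$ before time $i$. Suppose that some maximizer $x^L$ agrees with $x^*$ before time $k$, where $i\le k\le m$. Apply (7) with $\bar{\mathcal X}_k=\mathcal X_k\setminus\{x_k^*\}$. Then $D_k\subseteq D$ is the set of sequences that agree with $x^*$ through time $k$. The ratio in (7) is at least 1, because $x_k^L$ was an allowed choice for $x_k^*$. Thus $D_k$ contains a maximizer over $D$. Induction up to $k=m$ finishes the proof. •

### 4.4 The algorithm

The procedure of Nilsson and Goldberger starts from a list holding the single subset $\mathcal X$, which is (4) with $i=1$ and $\mathcal X_1'=\emptyset$. Its value is $\max_s f_{0,1}(x_0,s)$. While some listed subset has positive value, the procedure repeats three steps:

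1. Remove a subset $D$ of largest value, and output the sequence $x^L$ given by Corollary 1.
2. Split $D\setminus\{x^L\}$ as in Section 4.1.
3. Evaluate the parts by (7), and add them to the list.

After each round, the listed subsets partition the unreported sequences, and each carries its value $\hat P$. Therefore every sequence of positive probability is output exactly once, in nonincreasing order of probability. Only the tables (2) are consulted.

## 5 Simplicity issues

The original proof first rewrites $p$ as a product of pairwise max-marginals divided by single-variable ones. That identity is quoted from [Dawid 1992], and it needs a convention for $0/0$ when some max-marginals vanish. The proof then eliminates variables by max-consistency, derives a product formula for a fixed prefix, transfers it to $D$, and cancels two products. None of these steps occurs in Section 4.2.

The dynamic programming route is a stricter benchmark. It introduces three auxiliary quantities:

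- the weight $c$ of the prefix $x_1^L,\ldots,x_{k-1}^L$;
- the best weight $\alpha$ of any prefix ending in $x_{k-1}^L$ at time $k-1$;
- the best weight $g(s)$ of a continuation from $x_{k-1}^L$ whose first state is $s$.

It then establishes three evaluations,

$$
f_{k-1,k}(x_{k-1}^L,s)=\alpha\,g(s),\qquad \hat P(D_k)=c\max_{s\notin\bar{\mathcal X}_k}g(s),\qquad \hat P(D)=c\,g(x_k^L),
$$

and combines them. Each evaluation separates a maximum at time $k$. The third also needs an argument that $x^L$ has an optimal continuation after time $k$.

That proof is short as well, and it rests on the same Markov property. The exchange proof, however, defines no weights of partial sequences and requires none of the three evaluations. It consists of one reordering of factors and four membership checks. The optimality of $x^L$ enters only through the substitution $p(x^L)=\hat P(D)$. This is the sense in which we regard it as simpler. The algorithm and its running time are unchanged.

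## 6 Conclusion

With its index misprint corrected, the Nilsson–Goldberger theorem states that two maxima over pairs of sequences are equal. Exchanging tails proves this directly from the product form of a finite-state HMM, with ties and zero probabilities included. The same identity gives the rule for recovering a best sequence, and hence the correctness of the N-best procedure on all sequences of positive probability.
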